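# UNDECIDABILITY OF THE BEST UNDERESTIMATOR UNDER ENTRYWISE HESSIAN BOUNDS IN 25 OR MORE VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Finitely many function values and bounds on the second derivatives determine a best underestimator on a box. We study it under a two-sided bound on the pure second derivatives, or on all second derivatives. In each dimension $n\ge25$ we construct one finite set of rational sample points for which the best underestimator of the zero function is not semialgebraic, is NP-hard to evaluate to a given number of bits, and cannot be compared with a fixed rational threshold by any algorithm. For $n\ge26$, with bounds on the pure derivatives only, it is undecidable whether given samples of a linear objective certify an optimality gap strictly below a given tolerance.

**AMS Subject Classification:** 90C26, 65K05, 41A44, 03D35

**Key Words:** global optimization, best underestimator, interval Hessian, optimal recovery, undecidability

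## 1. Introduction

Our subject is the problem

$$(P)\qquad \min f(s),\quad s\in H=\prod_{i=1}^n[s_i^0,s_i^1],$$

when $f$ is known through its values on a finite set $E\subset H$ and through bounds on its second derivatives. In [10], Ouanes extends the univariate bound of [6] and shows that $|\partial_{ii}f|\le K$ for all $i$ implies

$$f(s)\ge\varphi(s):=L_Hf(s)-\frac K2\sum_{i=1}^n(s_i-s_i^0)(s_i^1-s_i).\tag{1.1}$$

Here $L_Hf$ is the multilinear interpolant on the vertex set $V(H)$. If $E=V(H)$, this bound is optimal, because $\varphi$ itself satisfies the hypothesis. A branch and bound run collects many other values, however, and they can improve the bound. The natural goal is the *best underestimator*: the pointwise infimum of all functions consistent with the information. The same question arises for the interval Hessians used by $\alpha$BB [1].

In [8] the univariate optimal recovery problem is solved by perfect splines. For functions on $\mathbb R^n$ with a bound on the spectral norm of the Hessian, Wells [13] and Le Gruyer [5] characterize the admissible values and gradients by explicit pairwise inequalities; see [4] for algorithms. In that case the best underestimator is semialgebraic, and comparisons with it are decidable. For general norms, Fefferman [2] computes the least norm of an interpolant up to a factor $1+\varepsilon$. Fefferman and Klartag [3] show that subsets of bounded size need not determine it to that accuracy.

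We prove that no exact method exists under the hypothesis of (1.1), or under the same bound on every Hessian entry, once $n\ge25$. The data are far from the limit of consistency: the sample set is fixed and every sampled value is zero. The proof uses known hard word problems for groups [11], [12], and the standard encoding of two stacks in the plane, as in Moore [9].

Section 2 contains the theorems and their proofs. Section 3 shows that approximation remains possible. Section 4 works out two small examples.

## 2. Main Results

We normalize $K=1$. Let $\mathcal F(H)$ consist of the continuous functions $f$ on $H$ for which both $\frac12|s|^2\pm f$ are convex in each variable separately. This is the weak form of $|\partial_{ii}f|\le1$. Inequality (1.1) holds for $f$ and $-f$ in this class, and adding a multilinear polynomial preserves the class.

For $M>0$, let $\mathcal G_M$ consist of the restrictions to $H$ of all $f\in C^\infty(\mathbb R^n)$ with

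$$|\partial_{ii}f|\le1,\qquad|\partial_{ij}f|\le M\quad(i\ne j),\qquad\|D^2f\|_2\le1+M.\tag{2.1}$$

A class $\mathcal C$ is *admissible* if $\mathcal G_M\subset\mathcal C\subset\mathcal F(H)$. For $M=1$, examples are the $C^2$ functions with $|\partial_{ii}f|\le1$ for all $i$, and those with $|\partial_{ij}f|\le1$ for all $i,j$. The best underestimator of the zero function is

$$\varphi^*(s)=\inf\{f(s):f\in\mathcal C,\ f|_E=0\}.$$

Smoothness does not affect such infima. Given a function that vanishes on $E$ and satisfies the bounds weakly, mollify it, after a slight dilation if it is defined only on $H$. Then multiply by a factor just below one and remove the small errors on $E$ with fixed bump functions.

Let $G$ be a finitely presented group. We close its list of relators under inversion and cyclic shifts, and include all words $\sigma\sigma^{-1}$. Place a cursor at the left end of a word $w$. A *move* shifts the cursor by one letter, or inserts or deletes a relator just after it. Let $d(w)$ be the least number of moves that erase $w$. Thus $d(w)<\infty$ exactly when $w=1$ in $G$. We put $\mu^\infty=0$ for $0<\mu<1$.

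**Theorem 2.1.** *Let $r\ge3$ be an integer, $n\ge4r+13$ and $M>1/(r-1)$. For every finitely presented group $G$ there are a rational box $H\subset\mathbb R^n$, a finite set $E\subset H\cap\mathbb Q^n$, a rational $c>0$ and constants $\mu_1,\mu_2\in(0,1)$ with the following properties.*

*i) The functions in $\mathcal F(H)$ that vanish on $E$ are uniformly bounded.*

*ii) From a word $w$ one can compute in polynomial time a rational point $s_w$, on a fixed closed segment in the interior of $H$, such that for every admissible class*

$$\mu_1^{\,d(w)+1}\le\varphi^*(s_w)+c\le\mu_2^{\,d(w)+1}.\tag{2.2}$$

*In particular, $\varphi^*(s_w)>-c$ if and only if $w=1$ in $G$.*

*Proof.* If a nonpositive, separately convex function is negative at one point of a box, it is negative throughout the interior. We use the samples to make this principle act along chains of boxes that follow the moves. We also construct a function showing that negativity need not reach any nontrivial word.

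The letter $A$ denotes positive constants depending only on objects already chosen.

**Step 1. A graph.** A *configuration* is a pair $k=(k_1,k_2)$ of words. Configurations are concatenated componentwise. Store a word with a cursor as the reversed left part and the right part. Every move then exchanges $ml$ and $m'l$, where $l$ is a configuration and $(m,m')$ is one of the finitely many pairs

$$((\sigma,\emptyset),(\emptyset,\sigma)),\qquad((\emptyset,\varrho),(\emptyset,\emptyset)),$$

with $\sigma$ a letter and $\varrho$ a relator.

Add a letter $\#$ and, for each such pair, three new letters $a,b,a'$. Call the enlarged alphabet $\Sigma$, and write $\langle\sigma\rangle=(\sigma,\emptyset)$. Replace the pair $(m,m')$ by four *rules*:

$$(\langle\#\rangle m,\langle a\rangle),\quad(\langle b\rangle,\langle a\rangle),\quad(\langle b\rangle,\langle a'\rangle),\quad(\langle\#\rangle m',\langle a'\rangle).$$

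For every rule $(k,k')$ and configuration $l$, join $kl$ to $k'l$. Let $D(k)$ be the distance from $k$ to $\langle\#\rangle$ in this locally finite graph. Each move has become a path of four edges whose inner vertices have degree two. Hence $D((\#,w))=4d(w)$.

Different rules have different pairs of leading letters. Also, no letter leads both a left side and a right side, so every path alternates between left and right sides.

**Step 2. Encoding in the plane.** Put $I=[-1,1]$. For $\sigma\in\Sigma\cup\{*\}$, choose rational affine maps $S_\sigma$, with a common slope $\rho>0$, that send $I$ onto disjoint subintervals of $[-\frac12,\frac12]$. For a word put $S_{\sigma_1\dots\sigma_j}=S_{\sigma_1}\circ\dots\circ S_{\sigma_j}$. For a configuration put

$$S_k=S_{k_1}\times S_{k_2},\qquad S_k^*=S_{k_1*}\times S_{k_2*},\qquad t_k=S_k^*(0).$$

The cells $S_k^*(I^2)$ are pairwise disjoint. For $0<\lambda\le1$, define

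$$R(\lambda)=\bigcup_{\text{rules }(k,k')}\{(S_k(t),S_{k'}(t)):t\in[-\lambda,\lambda]^2\}\subset\mathbb R^4.$$

The pieces of this union are disjoint, by Step 1. Every edge satisfies $(t_{kl},t_{k'l})\in R(\frac12)\subset[-\frac12,\frac12]^4$.

Let $\ell_0$ bound the lengths of the words in the rules. Put $\gamma=\rho^{2\ell_0}/2$ and $\Gamma=2/\gamma^2$. Choose a smooth $\psi_0$ supported in the interior of $I^2$, with $0\le\psi_0\le1=\psi_0(0)$, and set

$$\psi=\sum_k\gamma^{D(k)}\,\psi_0\circ(S_k^*)^{-1}.$$

The words in $k$ have length at most $1+\ell_0D(k)$, so the $k$th term has $C^2$ norm at most $A2^{-D(k)}$. The supports are disjoint. Therefore $\psi$ is a compactly supported $C^2$ function, and $\psi(t_k)=\gamma^{D(k)}$.

For $t\in I^2$, the point $S_k(t)$ lies in a cell exactly when $t$ lies in a cell. If $t$ is in the cell of $l$, then $S_k(t)$ is in the cell of $kl$. Adjacent configurations have distances that differ by at most one or are both infinite. Consequently

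$$\gamma\psi(t)\le\psi(t')\le\gamma^{-1}\psi(t)\qquad\text{for }(t,t')\in R(1).\tag{2.3}$$

**Step 3. A function that detects the rules.** Let $x=(x^1,x^2)$ and $y=(y^1,y^2)$, with each block in $\mathbb R^r$. Write $\bar x,\bar y\in\mathbb R^2$ for the block means. Define

$$Q(x^j)=\frac r{r-1}\sum_{i=1}^r(x_i^j-\bar x^j)^2,\qquad Q(x)=Q(x^1)+Q(x^2).$$

Then $\partial_{ii}Q=2$ and $|\nabla Q|^2\le6Q$. We identify $t\in\mathbb R^2$ with the point of $\mathbb R^{2r}$ whose blocks are constant, equal to $t_1$ and $t_2$. These points are the zeros of $Q$.

We construct a $C^2$ function $\Omega(x,y)\ge0$, constant outside a compact set, such that:

(a) $\partial_{ii}\Omega\le2$ in every coordinate;

(b) $\Omega$ vanishes on $R(\frac12)$, and near each point of that set it is a rational quadratic polynomial with all $\partial_{ii}\Omega=2$;

(c) both $\psi^2(\bar x)-\Gamma\psi^2(\bar y)$ and $\psi^2(\bar y)-\Gamma\psi^2(\bar x)$ are at most $A\,\Omega(x,y)$.

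Fix a rule $(k,k')$. Its piece of $R(1)$ is given by $\bar x^j\in S_{k_j}(I)$ and $\ell_j=0$ for $j=1,2$, where $\ell_j=\bar y^j-a_j\bar x^j-b_j$ has rational coefficients. The polynomial

$$q_j=\ell_j^2-r^{-2}\big(a_j^2Q(x^j)+Q(y^j)\big)$$

has zero pure second derivatives. Choose a $C^2$ function $\omega_j\ge0$ with $0\le\omega_j''\le2$ and zero set $S_{k_j}([-\frac34,\frac34])$. Direct differentiation shows that

$$\Theta_j=\omega_j(x_1^j)\omega_j(x_2^j)-\omega_j(x_2^j)(x_1^j-x_3^j)^2-\omega_j(x_1^j)(x_2^j-x_3^j)^2$$

is concave in each coordinate. Thus

$$P=Q(x)+Q(y)+\delta_0\sum_j(q_j+\Theta_j)$$

satisfies $\partial_{ii}P\le2$. For a small rational $\delta_0>0$, on $[-2,2]^{4r}$ we have

$$P\ge\tfrac12\big(Q(x)+Q(y)\big)+\delta_0\sum_j\big(\ell_j^2+\omega_j(x_1^j)\omega_j(x_2^j)\big).$$

The zero set of $P$ in this cube is therefore the rule's piece of $R(\frac34)$. Near that piece, $P\ge\delta_0\operatorname{dist}((\bar x,\bar y),R(1))^2$.

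Choose disjoint compact neighborhoods of the pieces on which this estimate holds. Choose $\kappa>0$ so that each $P$ exceeds $2\kappa$ on the boundary of its neighborhood. Let $\zeta_0$ be smooth, concave and nondecreasing, equal to the identity up to $\kappa$ and constant from $2\kappa$ on. Put $\Omega=\zeta_0(P)$ on these neighborhoods and $\Omega=\zeta_0(2\kappa)$ elsewhere.

Properties (a) and (b) follow at once. Moreover,

$$\min\{1,\operatorname{dist}((\bar x,\bar y),R(1))^2\}\le A\Omega.$$

Since $\psi$ is bounded and Lipschitz, (2.3) now gives (c).

**Step 4. Three obstacles and a function below them.** Let $\xi=(x,y,v)$ with $v\in\mathbb R^2$. Fix $0<\delta\le\frac14$ with $3\delta\le M-1/(r-1)$.

Choose a smooth, concave, nondecreasing $\zeta$ that is the identity on a neighborhood of $Q(I^{2r})$, is constant from some $p_1$ on, and satisfies $3p|\zeta''(p)|\le\delta$. This is possible because $\int^\infty dp/p$ diverges. Put $X=\frac12\zeta(Q(x))$ and $Y=\frac12\zeta(Q(y))$. Then

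$$D^2X=\tfrac12\zeta'D^2Q+\tfrac12\zeta''\nabla Q\nabla Q^T.\tag{2.4}$$

The last term is negative semidefinite with norm at most $\delta$. Hence $-\delta\le\partial_{ii}X\le1$, and likewise for $Y$.

Let $\pi\in C^{1,1}(\mathbb R)$ equal $s^2/2$ on $I$, satisfy $\pi''=-\frac12$ for $1<|s|<3$, and be constant for $|s|\ge3$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $I$ and supported in $[-2,2]$. Put

$$\Pi=\pi(v_1)+\pi(v_2),\qquad\chi_0=\chi(v_1)\chi(v_2),$$

$$\nu=1-\frac1{4\Gamma},\qquad v_\pm=\pm(\nu,\nu),\qquad\Delta_\pm=|v-v_\pm|^2.$$

Define

$$\begin{aligned}
g_0&=-X-Y-\Pi,&g_1&=(1-2\tau)(X+Y)-\Pi+\tau\Omega,\\
g_2&=-X+Y-\Pi+\tau\chi_0\Delta_-,\quad&g_3&=X-Y-\Pi+\tau\chi_0\Delta_+.
\end{aligned}$$

Here $\tau\in(0,\frac12)$ is rational and so small that $\tau\Omega$ and $\tau\chi_0\Delta_\pm$ have Hessians of norm at most $\delta$. All four functions have pure second derivatives in $[-1,1]$. For $g_1$ this uses (a). For $g_2$ and $g_3$ it uses the convexity of $\chi_0\Delta_\pm$ in $v_i$ when $|v_i|\le1$. Also $g_j\ge g_0$.

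We next perturb $g_0$. Let $\eta$ be a continuous probability density supported in $[2\nu-1,\nu]$. For $s\le1$, put

$$\beta(s)=\int\big((s+t)_+-\Gamma(s-t)_+\big)\eta(t)\,dt.$$

Then $\beta\ge0$, $\beta=0$ on $(-\infty,-\nu]$, $\beta\ge1$ on $[2\nu-1,1]$, and $\beta''(s)=\eta(-s)-\Gamma\eta(s)$. Extend $\beta$ to a nonnegative $C^2$ function on $\mathbb R$. Set

$$u=\Delta_-Q(x)+\Delta_+Q(y)+\tau_1(v_1-v_2)^2\Omega-\tau_2\big[\beta(v_1)\psi^2(\bar x)+\beta(-v_1)\psi^2(\bar y)\big].$$

For $v\in[-2,2]^2$ we have

$$(v_1-v_2)^2\le2\Delta_\pm,\qquad\beta(v_1)\le A\Delta_-,\qquad\beta(-v_1)\le A\Delta_+.$$

So for small $\tau_1,\tau_2>0$ and such $v$, the first two terms make $u$ convex in every coordinate of $x$ and $y$. It is also convex in $v_2$. For $|v_1|\le1$, the second derivative of the square bracket with respect to $v_1$ is

$$\eta(-v_1)\big(\psi^2(\bar x)-\Gamma\psi^2(\bar y)\big)+\eta(v_1)\big(\psi^2(\bar y)-\Gamma\psi^2(\bar x)\big)\le A\Omega,$$

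by (c). Taking $\tau_2$ small relative to $\tau_1$ makes $u$ convex in $v_1$ on $I$.

Put

$$\chi_1=\chi_0\,\chi(Q(x)/p_1)\,\chi(Q(y)/p_1),\qquad g=g_0+\epsilon\chi_1u.$$

The function $\chi_1u$ and its first two derivatives are bounded. Take $\epsilon>0$ so small that $\|\epsilon D^2(\chi_1u)\|_2\le\delta$.

We claim that $|\partial_{ii}g|\le1$. Consider a coordinate of $x$. Where $Q(x)<p_1$, the cutoff is locally independent of $x$, so the perturbation adds a number in $[0,\delta]$ to a number in $[-1,\delta]$. Elsewhere $D^2X=0$. The coordinates of $y$ are treated in the same way. For $v_i$, use convexity when $|v_i|<1$ and $|\pi''|\le\frac12$ when $|v_i|>1$.

On the support of $\chi_1$, the quantities $Q(x),Q(y),\Delta_\pm,\Omega$ are bounded, with $Q(x)\le AX$ and $Q(y)\le AY$. Dropping the negative term of $u$ gives

$$\chi_1u\le A\min\{X+Y+\Omega,\ Y+\chi_0\Delta_-,\ X+\chi_0\Delta_+\}.$$

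Thus, after decreasing $\epsilon$,

$$g\le g_j\qquad(j=1,2,3).\tag{2.5}$$

We also arrange that $\epsilon'=\epsilon\tau_2\beta(\nu)$ is rational and less than one. Write $t_w=t_{(\#,w)}$ and $\xi_w=(t_w,-t_w,v_+)$. Then

$$g_0(\xi_w)=-\nu^2,\qquad g(\xi_w)=-\nu^2-\epsilon'\gamma^{8d(w)}.\tag{2.6}$$

**Step 5. Joining the functions.** The functions $g,g_0,\dots,g_3$ and their gradients are bounded. Choose a rational bound $B$ for their absolute values, and a rational $\Lambda>2\max_{i,j}\sup|\partial_ig_j|$. Let $\lambda(\xi)$ be the sum of the coordinates of $x$ and $y$, and put $\tilde g_j=g_j+\Lambda\lambda$. Take an integer $N$ with $N^2\ge2B$ and $N^2/4>|\tilde g_j|$ on $I^{4r+2}$.

Define even $C^{1,1}$ functions $p$ and $\theta$ as follows:

$$p(s)=\begin{cases}-s^2/2,&|s|\le2N,\\(|s|-4N)^2/2-4N^2,&|s|\ge2N.\end{cases}$$

The function $\theta$ is zero on $[0,N]$, has $\theta''=N^{-2}$ on $(N,2N)$ and $\theta''=-N^{-2}$ on $(2N,3N)$, and equals one from $3N$ on.

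Let $W(\xi,\cdot)$ be the multilinear function on $[0,1]^3$ with value $g(\xi)$ at $0$, value $g_j(\xi)$ at the unit vector $e_j$, and value $B$ at the other vertices. By (2.5), its three partial derivatives lie in $[0,2B]$. For $z\in\mathbb R^3$, set

$$F(\xi,z)=\tfrac{15}4N^2+\Lambda\lambda(\xi)+\sum_{j=1}^3p(z_j)+W\big(\xi,\theta(z_1),\theta(z_2),\theta(z_3)\big).$$

Define $F_0$ by the same formula with $g_0$ in place of $g$.

All pure second derivatives of $F$ lie in $[-1,1]$. In $\xi$ they are convex combinations of numbers in that interval. In $z_j$ the claim holds because $p''\theta''\le0$ and $2B|\theta''|\le1$.

For the other bounds, consider the convex set of symmetric matrices with off-diagonal entries at most $1/(r-1)$ in modulus and spectral norm at most $r/(r-1)$. It contains $\pm\frac12D^2Q$. By (2.4), the Hessians of $g$ and the $g_j$ are within $2\delta$ of this set in spectral norm. The mixed derivatives of $F$ involving $z$ are $O(1/N)$. For large $N$, the total error is at most $3\delta$, so $F$ satisfies (2.1) almost everywhere.

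Put $c=\frac{15}4N^2-\nu^2$. Since $\lambda(\xi_w)=0$, (2.6) gives

$$F_0(\xi_w,0)=c,\qquad F(\xi_w,0)=c-\epsilon'\gamma^{8d(w)}.\tag{2.7}$$

For $3N\le|s|\le4N$ we also have

$$F(\xi,se_j)=F_0(\xi,se_j)=\tfrac12(|s|-4N)^2-\tfrac14N^2+\tilde g_j(\xi).\tag{2.8}$$

For $\xi\in I^{4r+2}$, this is positive at $|s|=3N$ and negative at $|s|=4N$.

**Step 6. The sample set.** Put $J=[-\frac12,\frac12]^2$, viewed in $\mathbb R^{2r}$, and

$$Z_1=R(\tfrac12)\times\{\pm1\}^2,\quad Z_2=\{\pm1\}^{2r}\times J\times\{v_-\},\quad Z_3=J\times\{\pm1\}^{2r}\times\{v_+\}.$$

Then $g_j=g_0$ on $Z_j$. The *active* coordinates are those of $(x,y)$ for $j=1$, those of $y$ for $j=2$, and those of $x$ for $j=3$. The other coordinates take finitely many rational values on $Z_j$.

Fix a point of $Z_j$, freeze its inactive coordinates, and number the active ones $1,\dots,m$. Nearby, $g_j$ is a rational quadratic polynomial with $\partial_{ii}g_j=1$. Choose a small rational cube $T=\prod[b_i,b_i+\ell]$ containing the point in its interior, and put $a_i=b_i-3m\ell$. We take $\ell$ so small that $\prod[a_i,b_i+\ell]$ lies in this quadratic region and in $I^m$. Let

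$$T_i=\prod_{l<i}[b_l,b_l+\ell]\times\{a_i\}\times\prod_{l>i}\{b_l\}.$$

Since $\Lambda/2\le\partial_i\tilde g_j\le3\Lambda/2$, we have $\tilde g_j<\tilde g_j(b)$ on every $T_i$. By (2.8), there is a rational $s_*\in(3N,4N)$ such that $F>0$ at $(b,\pm s_*e_j)$ and $F<0$ on every $T_i\times\{\pm s_*e_j\}$.

Put the two points $(b,\pm s_*e_j)$ into a set $E^+$. Put the vertices of $T_i\times\{\pm s_*e_j\}$ and of $T\times\{\pm4Ne_j\}$ into a set $E^-$. Do this for finitely many cubes covering each compact set $Z_j$. Finally, add $(\xi_\emptyset,0)$ to $E^+$. The values of $F$ are positive rationals on $E^+$ and negative rationals on $E^-$.

Introduce $z',z''\in\mathbb R^4$ and define

$$\widehat F(\xi,z,z',z'')=F(\xi,z)-\tfrac12|z'|^2+\tfrac12|z''|^2.$$

This uses $4r+13$ variables. If $n$ is larger, let $\widehat F$ be independent of the others, and pad the points written below with zeros.

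For each $q\in E^+\cup E^-$, Lagrange's four-square theorem gives $a\in\mathbb Q^4$ with $|a|^2=2|F(q)|$. If $q\in E^+$, put all points $(q,(\pm a_1,\dots,\pm a_4),0)$ into $E$. If $q\in E^-$, use the points $(q,0,(\pm a_1,\dots,\pm a_4))$. They are all zeros of $\widehat F$.

We add more zeros to obtain i). Where all $z_j>3N$, we have $\widehat F=\Lambda x_1^1+\Phi$. Here $\Phi$ is a rational polynomial in the other variables, of degree two in $z_1$. If a multilinear polynomial $A_0+x_1^1A_1$ vanishes at all rational zeros in this region, then $\Lambda A_0=\Phi A_1$ identically. Comparing degrees in $z_1$ gives $A_0=A_1=0$. We can therefore add finitely many rational zeros so that no nonzero multilinear polynomial vanishes on $E$.

Let $H$ be a rational cube whose interior contains $E$ and $[-4N,4N]^n$. If $f\in\mathcal F(H)$ vanishes on $E$, then (1.1) bounds $f-L_Hf$ uniformly. Hence $L_Hf$ is uniformly bounded on $E$, and so on $H$. This proves i).

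Put $s_w=(\xi_w,0,0,0)$. Only the second coordinate of $t_w$ depends on $w$, so these points lie on a segment. They are computable in polynomial time. The function $-\widehat F$ vanishes on $E$ and satisfies (2.1) almost everywhere. Smoothing it and using (2.7), we obtain

$$\varphi^*(s_w)\le-c+\epsilon'\gamma^{8d(w)}.\tag{2.9}$$

**Step 7. The opposite inequality.** Let $f\in\mathcal F(H)$ vanish on $E$, and put $h(\xi,z)=f(\xi,z,0,0)-F_0(\xi,z)$. Apply (1.1) to $-f$ in the variables $z'$, and to $f$ in the variables $z''$. This gives

$$h\le0\text{ on }E^+,\qquad h\ge0\text{ on }E^-,\qquad h(\xi_\emptyset,0)\le-\epsilon'.$$

We first show that $h(\xi,0)\le0$ on each $Z_j$. Take one of the covering cubes $T$. At the levels $\pm s_*e_j$ and $\pm4Ne_j$, the function $h$ is concave in each active coordinate on $\prod[a_i,b_i+\ell]$. Hence $h\ge0$ on $T_i\times\{\pm s_*e_j\}$ and on $T\times\{\pm4Ne_j\}$.

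For $\xi\in T$, put $\xi^{(i)}=(\xi_1,\dots,\xi_i,b_{i+1},\dots,b_m)$. The point $\xi^{(i-1)}$ lies on an axis-parallel segment from $T_i$ to $\xi^{(i)}$, and it is not in $T_i$. At the levels $\pm s_*e_j$, concavity therefore carries the inequality $h\le0$ from $\xi^{(i-1)}$ to $\xi^{(i)}$. Starting from $\xi^{(0)}=b$, we get $h(\xi,\pm s_*e_j)\le0$.

Now let $\xi\in T\cap Z_j$. Since $g_j(\xi)=g_0(\xi)$, the function $F_0(\xi,se_j)$ equals $p(s)$ plus a constant. So $s\mapsto h(\xi,se_j)$ is concave on $[2N,4N]$, nonpositive at $s_*$ and nonnegative at $4N$. It is therefore nonpositive at $2N$, and likewise at $-2N$. It is convex on $[-2N,2N]$, whence $h(\xi,0)\le0$.

From now on take $z=0$. On $I^{4r+2}$ all $\partial_{ii}g_0$ equal $-1$, so $h$ is separately convex there. Thus $h\le0$ on the following boxes, whose vertices lie in the sets $Z_j$:

$$\begin{aligned}
&\{(t,t')\}\times I^2&&((t,t')\in R(\tfrac12)),\\
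&I^{2r}\times\{t'\}\times\{v_-\}&&(t'\in J),\\
&\{t\}\times I^{2r}\times\{v_+\}&&(t\in J).
\end{aligned}$$

A nonpositive convex function $h_1$ on $I$ satisfies $h_1(s)\le\frac{1-\nu}2h_1(s')$ whenever $|s|\le\nu$ and $s'\in I$. To see this, write $s$ as a convex combination of $s'$ and an endpoint. Applying it one coordinate at a time gives

$$h(\xi)\le\mu h(\xi'),\qquad\mu=\Big(\frac{1-\nu}2\Big)^{2r},\tag{2.10}$$

for any two points of one of these boxes whose free coordinates lie in $[-\nu,\nu]$.

Suppose $d=d(w)<\infty$. Let $t^0=t_\emptyset,t^1,\dots,t^{4d}=t_w$ encode a shortest path in the graph. The even terms are left sides and the odd terms are right sides. Hence (2.10) applies to consecutive points of the chain

$$(t^0,-t^0,v_+),\ (t^0,t^1,v_+),\ (t^0,t^1,v_-),\ (t^2,t^1,v_-),\ (t^2,t^1,v_+),\ \dots,\ (t^{4d},-t^{4d},v_+).$$

It has $8d+1$ steps, so

$$f(s_w)\le c-\epsilon'\mu^{8d(w)+1}.\tag{2.11}$$

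If $d(w)=\infty$, this still holds, because $\xi_w$ lies in a box of the third kind.

Apply (2.11) to $-f$ and combine it with (2.9). This proves (2.2) with $\mu_1=\epsilon'\mu^8$ and $\mu_2=\max\{\epsilon',\gamma^8\}$. □

**Theorem 2.2.** *Let $r,n,M$ be as in Theorem 2.1, for example $r=3$, $M=1$ and $n\ge25$. There are a fixed box $H$, a fixed finite set $E\subset H\cap\mathbb Q^n$ and a rational $c$ such that, for every admissible class:*

*i) no algorithm decides from a rational $s\in H$ whether $\varphi^*(s)>-c$;*

*ii) the set $\{\varphi^*=-c\}$ meets some segment in infinitely many connected components, so $\varphi^*$ is not semialgebraic;*

*iii) computing $\varphi^*(s)$ within $2^{-b}$, from a rational $s$ and an integer $b$ in unary, is NP-hard.*

*Proof.* By the Novikov–Boone theorem [11, Chapter 12], some finitely presented group $G_1$ has an undecidable word problem. By [12, Theorem 1.3], applied to an NP-complete language, some finitely presented group $G_2$ has an NP-hard word problem and a polynomially bounded Dehn function. Apply Theorem 2.1 to their free product.

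i) Such an algorithm would solve the word problem of $G_1$.

ii) Take a generator $\sigma\ne1$. For $j\ge1$, the word $w_j=\sigma^j\sigma^{-j}$ is trivial and $w_j\sigma$ is not. Both are encoded in the interval $S_{\sigma^j\sigma^{-1}}(I)$, and these intervals are disjoint. So infinitely many disjoint subsegments meet both the level set and its complement.

iii) A trivial word $w$ of $G_2$ has a van Kampen diagram with polynomially many edges. Removing its cells and edges one at a time erases $w$ in polynomially many moves. By (2.2), polynomially many bits of $\varphi^*(s_w)$ decide whether $w$ is trivial. □

We now return to $(P)$. Samples of an objective $f_0$ on $E$ certify the optimality gap

$$\operatorname{gap}(f_0,E)=\min_Ef_0-\inf\Big\{\min_Hf:\ f\in\mathcal F(H),\ f=f_0\text{ on }E\Big\}.$$

**Theorem 2.3.** *For every $n\ge26$ there are a fixed rational box in $\mathbb R^n$ and a fixed rational linear objective $f_0$ for which the following problem is undecidable: given a finite rational sample set $E$ in the box and a rational $\varepsilon>0$, is $\operatorname{gap}(f_0,E)<\varepsilon$? This remains true when all but two sample points are fixed.*

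*Proof.* Use the construction of Theorem 2.1 for $G_1$ in dimension $n-1$, with $r=3$ and $M=1$. We transfer the information at $s_w$ to a vertex of a larger box.

Let $U_w$ be the quadratic with identity Hessian that is tangent to $\widehat F$ at $s_w$. We claim that $\widehat F\le U_w$. By (2.4), all eigenvalues of $D^2g$ are at most $\frac12+\delta<1$. It therefore suffices to check that

$$W+\sum_jp(z_j)\le g+\tfrac12|z|^2.$$

If all $|z_j|\le N$, then $W=g$ and this is clear. Otherwise $W\le g+2B$, while some $j$ has $p(z_j)\le z_j^2/2-N^2$. The claim follows.

Choose an integer $a\ge1$ with $U_w-\widehat F\le2a^2$ on $H$ for all $w$. Put $\kappa=a/2+c/a$, $b=a+2\kappa$, $T=b+1$ and

$$P(t)=\tfrac12(t-a)|t-a|-\kappa(t-a).$$

Then $P(0)=c$, $P(a)=P(b)=0$ and $b>2a$. Let $s^1$ be the upper vertex of $H$. In the box $H'=H\times[0,T]$, take

$$E_w=(E\times\{0\})\cup\{(s_w,a),(s_w,b)\}\cup\big((V(H)\setminus\{s^1\})\times\{T\}\big).$$

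Let $f\in\mathcal F(H')$ vanish on $E_w$. On the top face, (1.1) gives

$$\lambda_wf(s^1,T)-\pi_w\le f(s_w,T).\tag{2.12}$$

Here $\lambda_w>0$ is the interpolation weight of $s^1$ at $s_w$, and $\pi_w$ is the quadratic term of (1.1) at $s_w$.

The function $h(t)=f(s_w,t)-P(t)$ is $C^1$, convex on $[0,a]$ and concave on $[a,T]$. It satisfies $h''\ge-2$ and $h(a)=h(b)=0$. Hence $h(T)\le0$, and

$$f(s^1,T)\le c_w:=\frac{P(T)+\pi_w}{\lambda_w}.$$

Let $m_w$ be the supremum of $f(s^1,T)$ over all such $f$.

Suppose $w=1$. Then $h(0)\le-\eta$, where $\eta=\mu_1^{d(w)+1}$, so $h'(a)\ge\eta/a$. With $\tau=\eta/(2a)$ we get $h(a+\tau)\ge\tau^2$. Concavity then gives $h(T)\le-\tau^2/(2\kappa)$. This bound does not depend on $f$, so $m_w<c_w$.

Suppose $w\ne1$, so that $\widehat F(s_w)=c$. Let $\theta_1\in C^{1,1}$ satisfy $\theta_1(0)=\theta_1'(0)=0$, with $\theta_1''=a^{-2}$ on $(0,a)$, $\theta_1''=-a^{-2}$ on $(a,2a)$, and $\theta_1=1$ afterwards. For every multilinear $q$, the function

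$$f(s,t)=\widehat F(s)+\theta_1(t)\big(U_w(s)-\widehat F(s)\big)+P(t)-c-tq(s)$$

belongs to $\mathcal F(H')$, by the argument of Step 5. Choose the values of $q$ on $V(H)\setminus\{s^1\}$ so that $f(\cdot,T)$ vanishes there. Choose the remaining value so that $q(s_w)=0$. Then $f$ vanishes on $E_w$ and $f(s_w,\cdot)=P$. All pure second derivatives of $f(\cdot,T)$ equal one, so (2.12) is an equality. Thus $m_w=c_w$.

The numbers $c_w$ are bounded independently of $w$. Together with Theorem 2.1 i), this bounds all the functions $f$ at the vertices of $H'$. By (1.1) they are uniformly bounded on $H'$. Since $|\partial_{ii}f|\le1$, their first partial derivatives have a common integer bound $\Lambda'$.

Take $f_0(s,t)=-\Lambda'(t+\sum_is_i)$. Every $f_0+f$ attains its minimum at $(s^1,T)$. The set of functions $f$ is symmetric under $f\mapsto-f$, so

$$\operatorname{gap}(f_0,E_w)=\min_{E_w}f_0-f_0(s^1,T)+m_w.$$

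Replace $m_w$ by $c_w$ in this expression to define a computable rational $\varepsilon_w>0$. Then $\operatorname{gap}(f_0,E_w)<\varepsilon_w$ exactly when $w=1$. □

### Notes and Comments

Both sides of the curvature bound are needed. If only $\partial_{ii}f\le1$ is assumed, then $f-\frac12|s|^2$ is separately concave. Piecewise multilinear interpolation on a product grid preserves this property, so one linear program gives the best bound at a point exactly. This is the grid argument of Matoušek and Plecháč [7]. Formula (1.1) uses only this side of its hypothesis.

The solvable spectral case is unstable. For every $M>0$ and all sufficiently large $n$, Theorem 2.2 applies to the class given by $|\partial_{ii}f|\le1$ and $\|D^2f\|_2\le1+M$. This class lies between the spectral classes with bounds $1$ and $1+M$.

The sharp Whitney problem for the seminorm $\max_{i,j}\|\partial_{ij}f\|_\infty$ is also undecidable for $n\ge25$. The values $0$ on $E$ and $c$ at $s_w$ have a $C^{1,1}(\mathbb R^n)$ interpolant of seminorm at most one exactly when $w\ne1$.

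## 3. An Approximation Algorithm and its Convergence

The following discretization, in the spirit of [2], shows what can still be computed. We take $\mathcal C=\mathcal F(H)$, with $H$, $E$ and $s$ rational and $\varphi^*(s)$ finite.

**Algorithm LP:**

- **Initialization:** Fix $\varepsilon>0$. Choose a uniform grid on $H$, of step $h_0$, that contains $E$, $s$ and $V(H)$. For each $e\in E$, choose a rational polynomial $\psi_e$ equal to one at $e$ and zero on the rest of $E$. Choose a rational $\kappa$ that bounds $\sum_e|\psi_e|$ and each $\sum_e|\partial_{ii}\psi_e|$ on $H$. Start with $k=0$.

- **Iteration k**

  k1. Put $h=2^{-k}h_0$ and $\eta_k=nh^2/8$.

  k2. Minimize $u(s)$ over functions $u$ on the grid of step $h$ that vanish on $E$ and whose axial second differences lie in $[-h^2,h^2]$. Call the value of this linear program $LB_k$.

  k3. Put $UB_k=(LB_k+(1+\kappa)\eta_k)/(1+\kappa\eta_k)$.

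  k4. Return $[LB_k,UB_k]$ if its length is at most $\varepsilon$. Otherwise continue with $k+1$.

**Theorem 3.1.** *Under these assumptions, $LB_k\le\varphi^*(s)\le UB_k$ and $UB_k-LB_k=O(4^{-k})$.*

*Proof.* Every $f\in\mathcal F(H)$ vanishing on $E$ restricts to a feasible grid function. This gives the first inequality.

For the second, consider one variable. Extend the piecewise linear interpolant linearly past the endpoints, and average it over centered intervals of length $h$. On the original interval, each resulting value is a convex combination of grid values. The second derivative is zero or a second difference divided by $h^2$. The value at an interior node changes by one eighth of the second difference there, and the end values do not change.

Applying this operator in every variable turns a feasible $u$ into a function $\tilde u\in\mathcal F(H)$ with $|\tilde u-u|\le\eta_k$ on the grid. Then

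$$\frac{\tilde u-\sum_e\tilde u(e)\psi_e}{1+\kappa\eta_k}$$

belongs to $\mathcal F(H)$ and vanishes on $E$. This shows that the program is bounded and that $\varphi^*(s)\le UB_k$. Finally,

$$UB_k-LB_k=\eta_k(1+\kappa-\kappa UB_k)\le\eta_k\big(1+\kappa+\kappa|\varphi^*(s)|\big).\qquad\square$$

## 4. Numerical Examples

Both examples are exact, and each isolates one part of Step 7.

**Example 1.** Take $H=[-1,8]$ and $E=\{-1,0,8\}$. On $[0,8]$, formula (1.1) gives the lower bound $-8$. Put

$$F(s)=\tfrac12s(s+1)-(s-2)_+^2.$$

This function belongs to $\mathcal F(H)$ and vanishes on $E$. For any other such $f$, the difference $f-F$ is concave on $[-1,2]$ and convex on $[2,8]$. It is therefore nonpositive on $[0,8]$. Thus $\varphi^*=-F$ there, and the sample at $-1$ raises the lower bound to $-49/8$.

**Example 2.** Take $H=[-1,2]^2$ and $E=\{(-1,0),(0,0),(1,-1),(2,-1)\}$. The function

$$F=\tfrac12(s_1^2+s_2^2+s_1-s_2)+2s_1s_2$$

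belongs to $\mathcal F(H)$ and vanishes on $E$. For any other such $f$, the difference $f-F$ is separately concave. It is nonpositive on $[1,2]\times\{0\}$ and nonnegative on $[1,2]\times\{-1\}$. Hence $\varphi^*=-F$ on $[1,2]\times[0,2]$, a box that contains no sample.

## 5. Conclusion

The underestimator (1.1) is optimal for vertex data. In 25 or more variables, its optimal counterpart for general finite samples has no semialgebraic formula and admits no exact comparison algorithm, even for the zero objective. It can still be approximated to any accuracy. Dimensions $2$ to $24$ are not covered by our proofs. Neither is the smaller class given by the row-sum norm of the Hessian, which the algorithm of [10] uses to choose $K$, nor the non-strict form of the test in Theorem 2.3.
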